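# Pooled VIP Algorithms for Named Data Networks: Additive Backlog Bounds, and Order Optimality for Integer Rates and Balanced Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Virtual Interest Packet (VIP) framework supports joint forwarding and caching in Named Data Networking. For $K$ objects and relative load margin $\epsilon$, the backlog bound of Cui, Lai, Yeh and Liu for their enhanced VIP algorithms is at least of order $K^3+K^2/\epsilon$ in any network with a cache. We develop algorithms that pool the VIP counts of different objects. For independent bounded or Poisson arrivals, a one-hop algorithm has average backlog $O(K+1/\epsilon)$. A second algorithm, which uses network-wide information but does not know the arrival rates, replaces $K$ by the number of objects needed to cover all but order $\epsilon$ of the demand. We also prove a matching lower bound when link and cache rates are integers, arrivals are Poisson or of Bernoulli type, and each object's demand is balanced among the nodes requesting it. In that case the second algorithm is optimal among all causal policies, up to multiplicative and additive constants. The constants depend on the network, the total arrival variance and the balance, but not on $K$, the popularity profile or the load. All results concern the virtual plane.

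## I. Introduction

Named Data Networking (NDN) [2] addresses content by name, so a request can be answered by the content source or by any cache that holds the object. Forwarding and caching are therefore coupled. The VIP framework [3], [4] handles this coupling in a virtual plane, where each node keeps one demand counter per object and runs a form of backpressure [10].

To reduce delay, Cui, Lai, Yeh and Liu [1] add to each counter a bias computed from the counters of the same object at other nodes. Their main theorem bounds the average total VIP backlog, provided that the bias is small relative to the spare capacity. The bound grows at least cubically in the catalog size $K$ when caches are present, and it comes with no lower bound.

We ask how the smallest achievable backlog depends on the catalog and the load. Two difficulties arise. First, backpressure builds a separate gradient for each object, so backlog accumulates even for rarely requested objects. Second, the counters cannot simply be merged. A cache reaches its full rate only by serving many requests for the *same* object together, and collecting them takes backlog.

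We address both difficulties with a bias that pools counts across objects at one node. Let $\boldsymbol\lambda$ be the arrival rate vector and $\Lambda$ the stability region, and suppose $(1+\epsilon)\boldsymbol\lambda\in\Lambda$ with $0<\epsilon\le1$. Arrivals are independent and either bounded or Poisson. Our results are as follows.

1. A distributed algorithm has backlog $O(K+1/\epsilon)$. For bounded arrivals, its backlog is also at most six times the bound of [1] (Theorem 1).
2. A self-tuning algorithm that uses network-wide information has backlog $O(m^*)$. Here $m^*$ is an index defined by linear feasibility conditions. It is at most of order $1/\epsilon$ plus the number of objects that cover all but order $\epsilon$ of the demand (Theorem 2).
3. For integer rates, Poisson or Bernoulli-type arrivals and balanced demand, every causal policy has backlog $\Omega(m^*)-O(1)$ (Theorem 3). Under these conditions, $m^*$ gives the order of the optimum in each instance.

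The improvement is not only in the analysis. There is a lightly loaded network on which every algorithm covered by the theorem of [1] has backlog at least $(K-1)/2$, while ours stay bounded (Proposition 1).

The biases in [1] originate in [5]. Later VIP algorithms model interest suppression by changing the dynamics [6], or add cache tiers and replacement costs [7]. Their backlog bounds keep the form of those in [1], [4]. Flow-level formulations [8], [9] optimize routing and caching costs rather than the VIP backlog. The closest idea to ours is Neely's queue grouping [11], [12], which gives delay independent of the number of users in single-hop wireless scheduling. Queues are also aggregated in cluster-based backpressure [13]. Our Lyapunov function is a thresholded form of the squared $k$-support norm of Argyriou, Foygel and Srebro [14], and the thresholds act as safety stocks, as in [15]. The tradeoff between batching and waiting is familiar from broadcast and multicast scheduling [16], [17]. Our lower bound combines workload drift arguments of the kind used in [18] with a nonlinear workload that accounts for batching. We know of no earlier matching bounds on the VIP backlog.

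## II. Network Model

We use the model of [1], [4], with capacities measured in objects. The network is a connected directed graph $(\mathcal N,\mathcal L)$ with $N\ge2$ nodes, whose links come in opposite pairs. Link $(a,b)$ can carry $c_{ab}>0$ requests per slot. This is the capacity of the reverse link divided by the object size.

The catalog $\mathcal K$ has $K$ objects. Node $n$ can store $\ell_n<K$ objects and produce $r_n$ copies of each stored object per slot. If either number is zero, we set both to zero and say that $n$ has no cache. The network is *integral* if all $c_{ab}$ and $r_n$ are integers.

Object $k$ has a source $src(k)$ and a set $\mathcal L^k$ of allowed links. We assume that $\mathcal L^k$ contains a path from every node to $src(k)$. A *group* is a maximal set of objects with the same source and the same allowed links, and $G$ is the number of groups. If the allowed links depend only on the source, then $G\le N$. In all cases $G\le N2^{|\mathcal L|}$, whatever the catalog size. Put

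$$c_{\min}=\min_{(a,b)}c_{ab},\qquad c_n=\sum_bc_{nb},\qquad \Gamma=\sum_n(c_n+\ell_nr_n),\qquad J=\max\{1,\max_n\ell_n\}.$$

For a vector, $|\cdot|$ is the $\ell_1$ norm. Vectors indexed by $(n,k)$ vanish at $n=src(k)$.

## III. VIP Framework

### A. Dynamics

Let $V_n^k(t)$ be the VIP count of object $k$ at node $n$ at the start of slot $t$, with $\mathbf V(1)=\mathbf 0$. In each slot, a policy chooses the amounts $\mu_{ab}^k(t)\ge0$ actually transmitted, supported on $\mathcal L^k$, and caching states $s_n^k(t)\in\{0,1\}$. These must satisfy

$$\sum_k\mu_{ab}^k\le c_{ab},\qquad \sum_b\mu_{nb}^k\le V_n^k,\qquad \sum_ks_n^k\le\ell_n .$$

For $n\ne src(k)$, the counts evolve as

$$V_n^k(t+1)=\Big(V_n^k(t)-\sum_b\mu_{nb}^k(t)+A_n^k(t)+\sum_a\mu_{an}^k(t)-r_ns_n^k(t)\Big)^+ .\tag{1}$$

In [1], $\mu$ denotes allocated rates, which is why (1) appears there as an inequality.

The request counts $A_n^k(t)$ are nonnegative integers, independent over $(n,k,t)$ and identically distributed in $t$. Each is bounded or Poisson. Write $\lambda_n^k$ for the mean and $\lambda^k=\sum_n\lambda_n^k$. A policy is *causal* if it does not use future arrivals. Its average backlog is

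$$\overline V=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|\mathbf V(t)| .$$

By [4, Theorem 1], the stability region $\Lambda$ consists of the vectors $\boldsymbol\nu\succeq\mathbf0$ for which there exist flows $\bar\mu_{ab}^k\ge0$, supported on $\mathcal L^k$, and caching frequencies $\bar s_n^k\in[0,1]$ with

$$\nu_n^k\le\sum_b\bar\mu_{nb}^k-\sum_a\bar\mu_{an}^k+r_n\bar s_n^k\quad(n\neq src(k)),\qquad \sum_k\bar\mu_{ab}^k\le c_{ab},\qquad\sum_k\bar s_n^k\le\ell_n.\tag{2}$$

(The statement in [4] uses mixtures of caching sets, whose marginals are exactly these $\bar s$.) Summing the first constraint gives $|\boldsymbol\nu|\le\Gamma$.

Our bounds involve

$$M=\mathbb E(|\mathbf A(t)|+2\Gamma)^2 .$$

For $\boldsymbol\lambda\in\Lambda$ we have $M\le\operatorname{Var}|\mathbf A(t)|+9\Gamma^2$. This variance is at most $\Gamma$ for Poisson arrivals, and at most $A_{\max}\Gamma$ if every $A_n^k\le A_{\max}$. Neither estimate involves $K$.

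### B. The Existing Guarantee

The algorithm of [1] uses a bias $f_n^k=\sum_{n'}\eta_{nn'}^k(\mathbf V)V_{n'}^k/z_{n'}^k$ with $\eta_{nn'}^k\in[0,1]$. Each link goes to the single object with the largest positive differential of $V+f$. Each cache goes to the objects with the largest $V+f$.

Theorem 1 of [1] assumes bounded arrivals and a vector $\boldsymbol\epsilon$ such that

$$\boldsymbol\lambda+\boldsymbol\epsilon\in\operatorname{int}\Lambda,\qquad \big(2c_{\max}|\mathcal L^k|+Nr_{\max}\big)/z_n^k\le\epsilon_n^k ,\tag{3}$$

where $c_{\max}$ and $r_{\max}$ are the largest link and cache rates. It concludes that $\overline V\le NB/\beta_z$, for a number $\beta_z>0$ satisfying $\boldsymbol\lambda+\beta_z\mathbf1\in\Lambda$. Here

$$2NB=\sum_n\Big[(\mu_n^{out})^2+(A_{n,\max}+\mu_n^{in}+Kr_n)^2+2\mu_n^{out}Kr_n\Big].$$

The numbers $\mu_n^{in},\mu_n^{out}$ are the total link capacities at $n$ in the two directions, and $A_{n,\max}$ bounds $\sum_kA_n^k(t)$.

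Let $\epsilon$ be the largest number with $(1+\epsilon)\boldsymbol\lambda\in\Lambda$. Then $\beta_z\le\Gamma/K$ and $\beta_z\le\epsilon\max_{n,k}\lambda_n^k\le\epsilon\Gamma$. Hence

$$\frac{NB}{\beta_z}\ge\frac{r_{\max}^2}{2\Gamma}\,K^2\max\{K,1/\epsilon\}.$$

Part of this growth is slack in the analysis, since $Kr_n$ could be replaced by $\ell_nr_n$. Proposition 1 below shows that growth with $K$ is nevertheless inherent in these algorithms.

### C. Batching Only Some Objects

For $S\subseteq\mathcal K$, define

$$\rho_n^k=\begin{cases}r_n,&k\in S,\\ \min\{1,r_n\},&k\notin S\text{ and the network is integral},\\ 0,&\text{otherwise.}\end{cases}$$

Let $\Lambda(S)$ be the region (2) with $\rho_n^k$ in place of $r_n$. It counts on full batches only for objects in $S$. The region is convex and downward closed, it grows with $S$, and $\Lambda(\mathcal K)=\Lambda$. Routing to the sources shows that it contains every $\boldsymbol\nu\succeq\mathbf0$ with $|\boldsymbol\nu|\le c_{\min}$.

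For weights $\mathbf w\succeq\mathbf0$, put

$$W_{ab}=\max_{k:(a,b)\in\mathcal L^k}(w_a^k-w_b^k)^+,\qquad \Sigma_S(\mathbf w)=\sum_{(a,b)}c_{ab}W_{ab}+\sum_n\max_{|T|\le\ell_n}\sum_{k\in T}\rho_n^kw_n^k ,$$

where an empty maximum is zero. Multiplying the first constraint of $\Lambda(S)$ by $w_n^k$ and summing gives

$$\boldsymbol\nu\cdot\mathbf w\le\Sigma_S(\mathbf w)\ \text{ for all }\boldsymbol\nu\in\Lambda(S),\qquad\text{and hence}\qquad\Sigma_S(\mathbf w)\ge c_{\min}\|\mathbf w\|_\infty .\tag{4}$$

## IV. Pooled Throughput Optimal VIP Control

### A. Bias Function

Fix $S\subseteq\mathcal K$. The *classes* are the nonempty sets $g\cap S$ and $g\setminus S$, where $g$ ranges over the groups. For each node $n$ and class $\mathcal C$, fix a threshold

$$\theta_{n,\mathcal C}\ge c_n+|\mathcal C\cap S|\,r_n .\tag{5}$$

Let $v=(V_n^k)_{k\in\mathcal C}$ and $\theta=\theta_{n,\mathcal C}$. Define the *level* of the class and the weight of object $k\in\mathcal C$ by

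$$\tau(v)=\min_{I\subseteq\mathcal C,\ |I|<J}\frac{\sum_{k\notin I}v_k}{J-|I|},\qquad w_n^k=\big(\max\{v_k,\tau(v)\}-\theta\big)^+ .\tag{6}$$

Thus the count receives the bias $(\tau(v)-v_k)^+$. This bias depends on other objects at the same node, so it lies outside the family considered in [1]. An object with a very large count keeps its own weight. The remaining objects share a weight determined by their total count.

### B. Pooled Forwarding and Caching Algorithm

Given $S$ and the thresholds, a *pooled step* computes the weights (6) and acts as follows.

**Forwarding.** Each node $a$ treats its outgoing links in turn. If $W_{ab}>0$, it sends $c_{ab}$ VIPs on $(a,b)$, drawn from any objects that attain the maximum $W_{ab}$. Otherwise it sends nothing. In an integral network it sends whole VIPs.

**Caching.** Let $\tilde V_n^k=V_n^k-\sum_b\mu_{nb}^k$. Node $n$ caches the $\ell_n$ objects with the largest values of $w_n^k\min\{r_n,\tilde V_n^k\}$.

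Appendix A shows that enough VIPs are always available for forwarding.

**Algorithm 1 (Pooled Forwarding and Caching).** In every slot, perform the pooled step with $S=\mathcal K$ and $\theta_{n,g}=c_n+|g|r_n$.

Each node needs only its own counts and its neighbors' weights.

### C. Throughput Optimality

**Theorem 1 (Additive Backlog Bound).** *Under Algorithm 1, the following hold.*

*(a) If $(1+\epsilon)\boldsymbol\lambda\in\Lambda$ with $0<\epsilon\le1$, then*

$$\overline V\le J\sum_n(Gc_n+Kr_n)+\frac{NGJM}{c_{\min}\,\epsilon}.$$

*(b) If arrivals are bounded and $\boldsymbol\lambda+\beta\mathbf1\in\Lambda$ with $\beta>0$, then $\overline V\le6NB/\beta$.*

The proof is in Appendix B. Part (a) shows that Algorithm 1 is throughput optimal with backlog $O(K+1/\epsilon)$. Part (b), with $\beta=\beta_z$, recovers the guarantee of [1] within a factor of six for all parameter values.

## V. Popularity-Aware VIP Control

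Algorithm 1 reserves backlog for a full batch of every object. We now batch only the popular objects, and let the backlog decide how many of them there are.

### A. Popularity Lists and the Backlog Index

For each group $g$, every node $n$ other than its source keeps an ordered list of the objects of $g$. Let $S_m$ be the union of the first $m$ entries of all lists, so that $|S_m\cap g|\le Nm$. The lists are *correct* if $\lambda_n^k$ is nonincreasing along each of them. Define

$$m^*=\min\big\{m\ge1:\ (1+1/m)\boldsymbol\lambda\in\Lambda(S_m)\text{ for every correct family of lists}\big\}.$$

Informally, a backlog of order $m$ suffices to batch order $m$ objects and to run at margin $1/m$. The index is the first $m$ at which this is enough to carry the demand.

Let $K_\eta$ be the least size of a set $T\subseteq\mathcal K$ with $\sum_{k\notin T}\lambda^k\le\eta$.

### B. Self-Tuning Algorithm

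For the counts $v$ of one class at one node, let $I(v)=\{k:v_k>\tau(v)\}$. Lemma 1 in Appendix A shows that $|I(v)|<J$. Let $z(v)\in\mathbb R_+^J$ consist of the numbers $v_k$ for $k\in I(v)$, followed by $J-|I(v)|$ copies of $\tau(v)$. Define

$$F(v)=\tfrac12\sum_{i=1}^J\big((z_i(v)-\theta)^+\big)^2,\qquad \mathcal F(\mathbf V)=\sum_{n,\mathcal C}F\big((V_n^k)_{k\in\mathcal C}\big).$$

For $\theta=0$, the function $2F$ is the squared $J$-support norm [14].

Write $\mathcal F_m$ for $\mathcal F$ with $S=S_m$ and all thresholds equal to $N\Gamma m$. These thresholds satisfy (5). Put $Q=2NGJ$ and $\kappa=6QN\Gamma$.

**Algorithm 2 (Self-Tuning Pooled Control).** Start with arbitrary lists. In slot $t$, do the following.

1. Choose an integer $m\ge1$ that attains
$$\Phi(\mathbf V(t))=\min_{m\ge1}\Big\{\frac{2\mathcal F_m(\mathbf V(t))}{\kappa m}+\kappa m\Big\}.\tag{7}$$
2. Perform the pooled step with $S=S_m$ and thresholds $N\Gamma m$.
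3. Let $\hat A_n^k(t)=\sum_{s\le t}A_n^k(s)$. If some object's total $\hat A_n^k(t)$ exceeds that of an object ahead of it in a list by more than $t^{2/3}$, sort that list by decreasing totals.

The algorithm knows neither $\boldsymbol\lambda$ nor $\epsilon$. Unlike Algorithm 1, it needs network-wide information, namely the lists and the sums in (7).

### C. Backlog Bound

**Theorem 2 (Popularity-Dependent Bound).** *If $(1+\epsilon)\boldsymbol\lambda\in\Lambda$ with $0<\epsilon\le1$, then Algorithm 2 satisfies*

$$\overline V\le900\,Q^{5/2}\Big(N\Gamma+\frac M{c_{\min}}\Big)m^*,\qquad\text{and}\qquad m^*\le\max\big\{K_{c_{\min}\epsilon/6},\ \lceil2/\epsilon\rceil\big\}.$$

The proof is in Appendix C. The network need not be integral. If the rates $\lambda^k$ follow a Zipf law with exponent $\alpha>1$, the backlog is $O(\epsilon^{-1/(\alpha-1)}+\epsilon^{-1})$, uniformly in $K$.

## VI. Order Optimality

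Call the arrivals *regular* if each $A_n^k(t)$ is Poisson, or is a finite sum of independent Bernoulli variables with means at most $1/2$. Call the demand *$\chi$-balanced*, for $0<\chi\le1$, if every nonzero $\lambda_n^k$ is at least $\chi\lambda^k$. Balance does not restrict the relative popularity of different objects. The traffic model in the experiments of [1] is regular and $1/N$-balanced.

**Theorem 3 (Lower Bound).** *Suppose that the network is integral, the arrivals are regular, and $\boldsymbol\lambda\in\Lambda$ is $\chi$-balanced. Then every causal policy, even one that knows the arrival distributions, satisfies*

$$\overline V+\Gamma\ \ge\ \frac{m^*}{2050\,(\Gamma+1/\chi)} .$$

The proof is in Appendix D. Let $\overline V_{\rm opt}$ be the infimum of $\overline V$ over causal policies. Under the hypotheses of Theorem 3, we have $c_{\min}\ge1$ and $M\le\Gamma+9\Gamma^2$. Theorems 2 and 3 therefore give the following.

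**Corollary 1 (Order Optimality).** *Assume the hypotheses of Theorem 3, and that $(1+\epsilon)\boldsymbol\lambda\in\Lambda$ for some $\epsilon>0$. Then*

$$\overline V_{\rm opt}+1=\Theta(m^*),\qquad \overline V_{\rm Algorithm\ 2}\le C\,(\overline V_{\rm opt}+1).$$

*The constants are polynomial in $N,G,J,\Gamma$ and $1/\chi$, and depend on nothing else.*

## VII. Evaluation on Two Examples

### A. The Optimal Backlog under Zipf Demand

Consider the line $1-2-3$ with unit link capacities. Node 3 is the source of all objects, and $\mathcal L^k=\{(1,2),(2,3)\}$. Only node 1 has a cache, with $\ell_1=1$ and $r_1=2$. Let $p_1\ge\dots\ge p_K$ be a probability vector and $0<\epsilon\le1/8$. Arrivals are Poisson with

$$\lambda_1^k=\frac{2p_k}{1+\epsilon},\qquad\lambda_2^k=\frac{p_k}{1+\epsilon}.$$

Then $(1+\epsilon)\boldsymbol\lambda\in\Lambda$, and the demand is $1/3$-balanced.

Let $m=m^*$, $\zeta=(1+1/m)/(1+\epsilon)$ and $\pi=\sum_{k>m}p_k$. Order both lists by $k$. Applying (4) with $w_1^k=0$ and $w_2^k=1$ gives $\zeta\le1$, so $m\ge1/\epsilon$. Next take $w_2^k=1$, with $w_1^k=1/2$ for $k\le m$ and $w_1^k=1$ for $k>m$. This gives $\zeta(2+\pi)\le2$, so $\pi\le2\epsilon$. Hence, for every popularity profile,

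$$\max\{K_{6\epsilon},\,1/\epsilon\}\le m^*\le\max\{K_{\epsilon/6},\,\lceil2/\epsilon\rceil\}.$$

Now let $p_k\propto k^{-\alpha}$. For $\alpha<1$, the condition $\pi\le1/4$ forces $m=\Omega(K)$. For $\alpha>1$, the tail $\sum_{k>m}p_k$ is $O(m^{1-\alpha})$, and it is $\Omega(m^{1-\alpha})$ when $m\le K/2$. Corollary 1 yields, with constants depending only on $\alpha$,

$$\overline V_{\rm opt}+1=\begin{cases}\Theta(K+1/\epsilon),&0\le\alpha<1,\\ \Theta\big(\min\{K,\epsilon^{-1/(\alpha-1)}\}+1/\epsilon\big),&1<\alpha<2,\\ \Theta(1/\epsilon),&\alpha\ge2.\end{cases}$$

In particular, the order $K+1/\epsilon$ in Theorem 1 cannot be improved in the worst case.

### B. Comparison with the Enhanced VIP Algorithms

**Proposition 1.** *There is a two-node network such that, for every $K\ge2$ and a suitable demand of load at most $3/4$, every algorithm of [1] satisfying (3) has $\overline V\ge(K-1)/2$. Algorithms 1 and 2 have $\overline V=O(1)$ there, uniformly in $K$.*

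*Proof.* Take no caches, $c_{12}=c_{21}=4$, source 2 and $\mathcal L^k=\{(1,2)\}$. Object 1 receives exactly two requests per slot. The other objects have Bernoulli arrivals with positive rates summing to at most 1.

Condition (3) forces $\epsilon_1^k\le2$, and so $z_1^k\ge4$. The biased differential of object $k$ therefore lies between $\frac34V_1^k$ and $\frac54V_1^k$. Since $V_1^1(t)\ge2$ for $t\ge2$, an object with count 1 is never served.

Fix $k\ge2$ and let $P_i(t)=\Pr(V_1^k(t)=i)$. Then $P_1(t+1)\ge(1-\lambda^k)P_1(t)+\lambda^kP_0(t)$. Summing gives $\sum_{t\le T}(P_0(t)-P_1(t))\le1/\lambda^k$. The long-run fraction of slots with $V_1^k=0$ is thus at most $1/2$ in expectation, which proves the first claim.

For the second claim, apply Theorems 1 and 2 with $\epsilon=1/3$ and $r_n=0$. Without caches $\Lambda(S)=\Lambda$ for all $S$, so $m^*\le3$. ∎

## VIII. Conclusion

Pooling VIP counts across objects improves the backlog guarantee of [1] to $O(K+1/\epsilon)$ with one-hop information, and to $O(m^*)$ with network-wide information. For integral networks with regular, balanced demand, the second bound has the optimal order in every instance. The constants are polynomial but large, and we have not optimized them. Order optimality without these restrictions remains open, as does its attainment by a one-hop algorithm. We have not studied the actual plane or congestion control.

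## Appendix A: Drift of a Pooled Step

**Lemma 1.** *For $v,v'\in\mathbb R_+^{\mathcal C}$, with $w(v)$ given by (6), the following hold.*

*(i) $\sum_k\min\{v_k,\tau(v)\}=J\tau(v)$ and $|I(v)|<J$. Consequently $|z(v)|=|v|$ and $\max_i(z_i(v)-\theta)^+=\|w(v)\|_\infty$.*

*(ii) $F(v')\le F(v)+w(v)\cdot(v'-v)+\frac12|v'-v|^2$.*

*Proof.* For $\tau\ge0$,

$$\sum_k\min\{v_k,\tau\}=\min_{I\subseteq\mathcal C}\Big(|I|\tau+\sum_{k\notin I}v_k\Big).$$

So $\tau(v)$ is the largest $\tau$ for which this sum is at least $J\tau$, and by continuity equality holds there. If $|I(v)|\ge J$, a slightly larger $\tau$ would also qualify. This proves (i).

For (ii), let $\varphi(u)=\frac12((u-\theta)^+)^2$. Then $F=J\varphi(\tau)+\sum_k(\varphi(v_k)-\varphi(\tau))^+$ is continuous. Along $v_s=v+s(v'-v)$, the level is piecewise linear. Hence $[0,1]$ splits into finitely many intervals inside which $\tau$ is linear and $I=I(v_s)$ is constant. On each of them $(J-|I|)\tau=\sum_{k\notin I}(v_s)_k$, so

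$$\frac{d}{ds}F(v_s)=\sum_{k\in I}\varphi'\big((v_s)_k\big)(v_k'-v_k)+\varphi'(\tau)\sum_{k\notin I}(v_k'-v_k)=w(v_s)\cdot(v'-v).$$

By (6), $\|w(v_s)-w(v)\|_\infty\le s|v'-v|$. Integrating over $s$ proves (ii). ∎

**Lemma 2.** *The pooled step is feasible, and it satisfies*

$$\mathbf w\cdot(\mathbf V(t+1)-\mathbf V(t))\le\mathbf w\cdot\mathbf A(t)-\Sigma_S(\mathbf w).$$

*Proof. Forwarding.* Let $k\in\mathcal C$ attain $W_{ab}>0$. Write $\tau_a$ for the level of $\mathcal C$ at $a$, and $I_b$ for the set of objects of $\mathcal C$ above the level at $b$.

If $V_a^k\ge\tau_a$, then $V_a^k>\theta_{a,\mathcal C}\ge c_a$.

Otherwise $\tau_a>\theta_{a,\mathcal C}$, and $k$ has the smallest weight in $\mathcal C$ at $a$. Every $j\in\mathcal C\setminus I_b$ is allowed on the link and has the smallest weight in $\mathcal C$ at $b$. Each such $j$ therefore also attains $W_{ab}$. Taking $I=I_b$ in (6) shows that these objects hold at least $\tau_a>c_a$ VIPs at $a$.

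In both cases the maximizers hold more than $c_a$ VIPs. So enough remain for $(a,b)$ after the other outgoing links have been treated. Forwarding reduces $\mathbf w\cdot\mathbf V$ by exactly $\sum c_{ab}W_{ab}$.

*Caching.* Call $k$ *ready* at $n$ if $\tilde V_n^k\ge\rho_n^k$. An unready object in $S$ has $\tilde V_n^k<r_n$. An unready object outside $S$ occurs only in an integral network. There all counts stay integer, so $\tilde V_n^k=0$. By (5), the unready objects of a class $\mathcal C$ held at most $\theta=\theta_{n,\mathcal C}$ VIPs in total at the start of the slot.

Suppose that an unready $k\in\mathcal C$ has positive weight. Then $V_n^k\le\theta<\tau$, so $k$ has the smallest weight in its class. If $\mathcal C$ has $R$ ready objects, Lemma 1(i) gives $J\tau\le R\tau+\theta<(R+1)\tau$. Hence $R\ge J\ge\ell_n$.

Take a set $T$ attaining the maximum for node $n$ in $\Sigma_S$, with its zero-weight members deleted. Each unready member can be exchanged for a ready object of its class outside $T$. This does not lower the value, since $\rho_n^k$ is constant on a class. So the maximum is attained by ready objects, for which $\min\{r_n,\tilde V_n^k\}\ge\rho_n^k$.

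By (1), caching $k$ removes at least $\min\{r_n,\tilde V_n^k\}$ VIPs. The caching rule therefore reduces $\mathbf w\cdot\mathbf V$ by at least the second term of $\Sigma_S(\mathbf w)$. ∎

In any slot, $|\mathbf V(t+1)-\mathbf V(t)|\le|\mathbf A(t)|+2\Gamma$. Suppose that $(1+\delta)\boldsymbol\lambda\in\Lambda(S)$ with $0<\delta\le1$. Then (4) gives $\boldsymbol\lambda\cdot\mathbf w-\Sigma_S(\mathbf w)\le-\frac\delta2c_{\min}\|\mathbf w\|_\infty$. By Lemmas 1 and 2,

$$\mathbb E\big[\mathcal F(\mathbf V(t+1))-\mathcal F(\mathbf V(t))\mid\text{past}\big]\le\frac M2-\frac\delta2\,c_{\min}\|\mathbf w\|_\infty ,\tag{8}$$

where both values of $\mathcal F$ use the classes and thresholds of slot $t$.

## Appendix B: Proof of Theorem 1

(a) Take expectations in (8) with $\delta=\epsilon$ and sum over time. The long-run average of $\mathbb E\|\mathbf w\|_\infty$ is then at most $M/(c_{\min}\epsilon)$. By Lemma 1(i),

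$$\sum_{k\in g}V_n^k\le J\big(\theta_{n,g}+\|\mathbf w\|_\infty\big).$$

Summing over $n$ and $g$ gives the claim.

(b) Let $\omega_n=A_{n,\max}+\mu_n^{in}+\mu_n^{out}+Kr_n$, so that $\sum_n\omega_n^2\le4NB$. The counts at $n$ change by at most $\omega_n$ in $\ell_1$ norm per slot. Lemmas 1 and 2, and (4) with $\boldsymbol\nu=\boldsymbol\lambda+\beta\mathbf1$, bound the drift of $\mathcal F$ by $2NB-\beta|\mathbf w|$. The long-run average of $\mathbb E|\mathbf w|$ is therefore at most $2NB/\beta$.

Let $K_n$ be the number of objects whose source is not $n$. Summing (2) over these objects gives $K_n\beta\le c_n+\ell_nr_n\le\omega_n$. Also $V_n^k\le\theta_{n,g}+w_n^k\le\omega_n+w_n^k$. Hence

$$\overline V\le\sum_nK_n\omega_n+\frac{2NB}\beta\le\frac{6NB}\beta .\qquad∎$$

## Appendix C: Proof of Theorem 2

**Step 1: bounding the index.** Let $\eta=c_{\min}\epsilon/6$ and $m\ge\max\{K_\eta,2/\epsilon\}$. Fix correct lists, and a set $T$ attaining $K_\eta$. In the list of node $n$ and group $g$, the entries after position $m$ have total rate at most $\sum_{k\in g\setminus T}\lambda_n^k$.

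Write $\boldsymbol\lambda=\boldsymbol\lambda'+\boldsymbol\lambda''$, where the two parts are supported inside and outside $S_m$. Then $|\boldsymbol\lambda''|\le\eta$. Both $(1+\epsilon)\boldsymbol\lambda'$ and $(6/\epsilon)\boldsymbol\lambda''$ lie in $\Lambda(S_m)$. Their convex combination with weight $\epsilon/(2+2\epsilon)$ on the second dominates $(1+\epsilon/2)\boldsymbol\lambda$. Thus $m^*\le m$.

**Step 2: properties of $\Phi$.** Fix any lists and any $\mathbf V\succeq\mathbf0$. Let $x=|\mathbf V|$, let $m$ attain (7), and put $H=\sqrt{2\mathcal F_m(\mathbf V)}$.

The vectors $z(v)$ of all nodes and classes have at most $Q$ entries in total, and these entries sum to $x$. Hence $2\mathcal F_j\le x^2$ for every $j$. Testing $j=\max\{1,\lceil x/\kappa\rceil\}$ in (7) gives

$$\Phi\le2x+\kappa .\tag{9}$$

Suppose $x\ge\kappa$. Then $\kappa m\le\Phi\le3x$, so the threshold $N\Gamma m=\kappa m/(6Q)$ is at most $x/(2Q)$. The excesses of the entries over the threshold thus sum to at least $x/2$. It follows that $\|\mathbf w\|_\infty\ge x/(2Q)$ and $H\ge x/(2\sqrt Q)$. Since $H^2/(\kappa m)\le3x$, we obtain

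$$\|\mathbf w\|_\infty\ge\frac x{2Q},\qquad\frac x{12Q}\le\kappa m\le3x\qquad(x\ge\kappa).\tag{10}$$

Moreover $\Phi\ge2H$ and $(H/\kappa m)^2\le3x/(\kappa m)\le36Q$. Therefore

$$x\le\sqrt Q\,\Phi,\qquad\|\mathbf w\|_\infty\le H\le6\sqrt Q\,\kappa m .\tag{11}$$

The inequalities (11) also hold for $x<\kappa$, because then $H\le x<\kappa m\le\Phi$.

Using the same $m$ at another point $\mathbf V'$, Lemma 1(ii) and (11) give

$$\Phi(\mathbf V')-\Phi(\mathbf V)\le12\sqrt Q\,|\mathbf V'-\mathbf V|+|\mathbf V'-\mathbf V|^2/\kappa .$$

Apply this along finer and finer subdivisions of the segment from $\mathbf V$ to $\mathbf V'$. The quadratic term vanishes in the limit, so $\Phi$ is $12\sqrt Q$-Lipschitz in the $\ell_1$ norm.

**Step 3: drift with correct lists.** Let $\Phi_t$ and $\Phi_t'$ be the values of $\Phi$ at $\mathbf V(t)$ and $\mathbf V(t+1)$, both computed with the lists of slot $t$. Put

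$$x_0=m^*\max\{12Q\kappa,\ 4QM/c_{\min}\},\qquad\gamma=\frac{c_{\min}}{12Qm^*}.$$

Suppose that the lists are correct and $\Phi_t>3x_0$. By (9), $x>x_0\ge\kappa$. By (10), the chosen $m$ is at least $m^*$, so $(1+1/m^*)\boldsymbol\lambda\in\Lambda(S_m)$. Now (8) and (10) give

$$\mathbb E[\Phi_t'-\Phi_t\mid\text{past}]\le\frac1{\kappa m}\Big(M-\frac{c_{\min}x}{2Qm^*}\Big)\le-\frac{c_{\min}x}{4Qm^*\kappa m}\le-\gamma .\tag{12}$$

**Step 4: the lists settle.** Call slot $t$ *bad* if its lists are incorrect, or if they change at its end. Suppose that $|\hat A_n^k(s)-\lambda_n^ks|\le s^{2/3}/2$ for all $n,k$ and for $s\in\{t-1,t\}$.

If $k$ is behind $j$ in a list of node $n$ during slot $t$, the update rule ensures $\hat A_n^k(t-1)\le\hat A_n^j(t-1)+(t-1)^{2/3}$. Hence $\lambda_n^k-\lambda_n^j\le2(t-1)^{-1/3}$. There are finitely many rates, so for large $t$ this forces $\lambda_n^k\le\lambda_n^j$. The lists are therefore correct. It also follows that $\hat A_n^k(t)-\hat A_n^j(t)\le t^{2/3}$, so they do not change.

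By Bernstein's inequality, $\Pr(t\text{ is bad})\le C_1e^{-c_1t^{1/3}}$. The constants may depend on the instance, but they will not enter the final bound.

**Step 5: averaging.** Let $Y_t=(\Phi_t-3x_0)^+$. Use the inequality $((y+d)^+)^2\le(y^+)^2+2y^+d+d^2$, the Lipschitz bound and (12). They give

$$\mathbb EY_{t+1}^2-\mathbb EY_t^2\le144QM-2\gamma\,\mathbb EY_t+e_t,$$

where

$$e_t=\mathbb E\Big[\mathbf 1\{t\text{ is bad}\}\Big((2\gamma+24\sqrt{QM})\Phi_t+\Phi_{t+1}^2\Big)\Big].$$

By (9), $\Phi_t\le\kappa+2\sum_{s<t}|\mathbf A(s)|$, so $\mathbb E\Phi_t^4=O(t^4)$. Step 4 and the Cauchy–Schwarz inequality give $e_t\to0$.

Summing over time bounds the long-run average of $\mathbb EY_t$ by $72QM/\gamma=864Q^2Mm^*/c_{\min}$. Also $3x_0\le(216Q^2N\Gamma+12QM/c_{\min})m^*$. Finally, $|\mathbf V(t)|\le\sqrt Q\,(3x_0+Y_t)$ by (11), and the theorem follows. ∎

## Appendix D: Proof of Theorem 3

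Fix a causal policy with $\overline V<\infty$. Put

$$X=\overline V+\Gamma,\qquad m=\lceil(2049\Gamma+4/\chi)X\rceil .$$

Since $\Gamma\ge2$, we have $m\le2050(\Gamma+1/\chi)X$. It suffices to show that $m^*\le m$. Suppose instead that $(1+1/m)\boldsymbol\lambda\notin\Lambda(S)$, where $S=S_m$ for some correct lists.

Call $k$ *heavy* if $\lambda^k>1/2$, and *light* otherwise. There are at most $2\Gamma$ heavy objects. A heavy object has rate above $\chi/2$ at some node, and at most $2\Gamma/\chi\le m$ objects have such a rate there. So all heavy objects belong to $S$.

**Step 1: prices.** A *route* for $(n,k)$ is a simple path in $\mathcal L^k$ from $n$, possibly of length zero. It ends either at $src(k)$ or in the cache of a node $x\neq src(k)$.

Split the rates $(1+1/m)\lambda_n^k$ among their routes, and let $y_x^k$ be the rate of object $k$ that ends in cache $x$. No splitting can satisfy all of the following:

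- the link capacities;
- $\sum_ky_x^k/\rho_x^k\le\ell_x$ at every cache $x$;
- $y_x^k/\rho_x^k\le1$ at every cache $x$, for every heavy $k$.

Indeed, the last condition is automatic for light objects. Such a splitting would therefore place $(1+1/m)\boldsymbol\lambda$ in $\Lambda(S)$.

The splittings form a compact convex set. By strict separation, there are nonnegative prices $p_{ab},q_x,u_x^k$ for these constraints under which the priced load of every splitting exceeds the priced capacity. Set $u_x^k=0$ for light $k$, and normalize the priced capacity:

$$\sum c_{ab}p_{ab}+\sum\ell_xq_x+\sum u_x^k=1 .\tag{13}$$

Let $\underline d_n^k$ be the least price of a route when links cost $p_{ab}$ and ending in cache $x$ costs $(q_x+u_x^k)/r_x$. Define $\overline d_n^k$ in the same way, with ending cost $q_x+u_x^k$. Since $c_{ab}\ge1$, the path to the source shows that $0\le\underline d\le\overline d\le1$.

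Let $d_n^k=\underline d_n^k$ for $k\in S$, and $d_n^k=\overline d_n^k$ otherwise. Sending all traffic on cheapest routes gives

$$\boldsymbol\lambda\cdot\mathbf d>\frac m{m+1}\ge\max\Big\{\frac12,\ 1-\frac1m\Big\}.\tag{14}$$

**Step 2: a workload.** Put $\Delta_n^k=\overline d_n^k-\underline d_n^k$, and define

$$\xi=\max\{\lambda^k\Delta_n^k:\ k\notin S,\ \lambda_n^k>0\},\qquad\delta_k=\min\{1,\xi/\lambda^k\},\qquad h_n^k=\underline d_n^k+\min\{\Delta_n^k,\delta_k\}.$$

An empty maximum is zero, and $\delta_k=1$ if $\lambda^k=0$. We have $0\le h\le1$ and $\delta_k\lambda^k\le\xi$. We claim that

$$\boldsymbol\lambda\cdot\mathbf h\ge\boldsymbol\lambda\cdot\mathbf d+(m-2\Gamma)\chi\xi .\tag{15}$$

For $k\notin S$ and $\lambda_n^k>0$, we have $h_n^k=\overline d_n^k=d_n^k$. For $k\in S$, we have $h_n^k\ge d_n^k$. This settles the case $\xi=0$.

If $\xi>0$, let it be attained at $(n,j)$. Then $j$ is light, and it is preceded by the first $m$ entries of its list at $n$. At least $m-2\Gamma$ of these entries $k$ are light. Light objects of one group have the same route prices, so $\Delta_n^k=\Delta_n^j$ for each of them. Each also has $\lambda_n^k\ge\lambda_n^j\ge\chi\lambda^j$, and $\lambda_n^k\ge\chi\lambda^k$. Hence

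$$\lambda_n^k(h_n^k-d_n^k)=\min\{\lambda_n^k\Delta_n^j,\ \lambda_n^k\xi/\lambda^k\}\ge\chi\xi ,$$

which proves (15).

For the vector $v=(v_n)_n$ of counts of object $k$, define

$$\psi_k(v)=h^k\cdot v-2\delta_k(|v|-1)^+,\qquad U(t)=\sum_k\psi_k(\mathbf V^k(t)).$$

The second term of $\psi_k$ discounts requests that could share a batch. Note that $|U(t)|\le2|\mathbf V(t)|$.

**Step 3: service removes at most one unit of workload.** Both $\underline d^k$ and $\overline d^k$ vanish at the source and drop by at most $p_{ab}$ along an allowed link $(a,b)$. The same is then true of $h^k=\min\{\overline d^k,\underline d^k+\delta_k\}$.

Now let $y_x^k\le r_xs_x^k(t)$ denote the amount removed by cache $x$ in slot $t$. Passing from $\mathbf V^k(t)+\mathbf A^k(t)$ to $\mathbf V^k(t+1)$ lowers the total count by at least $\sum_xy_x^k$. The function $(\cdot-1)^+$ is nondecreasing and superadditive on $\mathbb R_+$. Therefore

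$$\psi_k(\mathbf V^k(t)+\mathbf A^k(t))-\psi_k(\mathbf V^k(t+1))\le\sum_{(a,b)}p_{ab}\mu_{ab}^k+\sum_x\Big[h_x^ky_x^k-2\delta_k(y_x^k-1)^+\Big].$$

Write $q=q_x+u_x^k$, so that $h_x^k\le q$ and $h_x^k\le q/r_x+\delta_k$. As a function of $y=y_x^k$, the bracket is linear on $[0,1]$ and on $[1,r_x]$. It is zero at $y=0$ and at most $q$ at $y=1$. If $r_x\ge2$, its value at $y=r_x$ is at most $q+\delta_kr_x-2\delta_k(r_x-1)\le q$.

Since $r_x$ is an integer, the bracket is always at most $(q_x+u_x^k)s_x^k(t)$. By (13), the right-hand sides sum over $k$ to at most 1.

**Step 4: arrivals.** Let $i=|\mathbf A^k(t)|$ and $v=|\mathbf V^k(t)|$. The arrivals increase $\psi_k$ by $h^k\cdot\mathbf A^k(t)-R_k$, where

$$0\le R_k=2\delta_k\big[(i-1)^++\mathbf1\{i\ge1\}\min\{v,1\}\big]\le\delta_k\big[i(i-1)+2iv\big].$$

Regular arrivals satisfy $\mathbb E\,i(i-1)\le(\lambda^k)^2$. So $R=\sum_kR_k$ satisfies

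$$\mathbb ER\le\xi\big(\Gamma+2\,\mathbb E|\mathbf V(t)|\big).\tag{16}$$

Let $Z=\mathbf h\cdot(\mathbf A(t)-\boldsymbol\lambda)$, which has mean zero and is independent of $\mathbf V(t)$. Step 3, (14) and (15) give

$$U(t+1)\ge U(t)+Z+(m-2\Gamma)\chi\xi-\frac1m-R .\tag{17}$$

Each $A_n^k$ has variance between $\lambda_n^k/2$ and $\lambda_n^k$, and its fourth cumulant is at most its variance. Let $\sigma^2=\mathbb EZ^2$. By the Cauchy–Schwarz inequality, (14) and (15),

$$\frac1{8\Gamma}\le\frac{(\boldsymbol\lambda\cdot\mathbf h)^2}{2|\boldsymbol\lambda|}\le\sigma^2\le\Gamma,\qquad\mathbb EZ^4\le3\sigma^4+\sigma^2 .$$

Since $\min\{Z^2,16X^2\}\ge Z^2-Z^4/(64X^2)$ and $X\ge\Gamma\ge2$, it follows that

$$\mathbb E\min\{Z^2,16X^2\}\ge\frac{\sigma^2}2\ge\frac1{16\Gamma}.\tag{18}$$

**Step 5: a contradiction.** Let $\phi$ be the convex function with $\phi(0)=0$ whose derivative equals 1 below $-8X$, equals 2 above $8X$, and is linear in between. Thus $\phi''=1/(16X)$ on $(-8X,8X)$.

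If $|\mathbf V(t)|\le2X$, then $|U(t)|\le4X$, and

$$\phi(U+Z)-\phi(U)-\phi'(U)Z\ge\frac{\min\{Z^2,16X^2\}}{32X}.$$

Otherwise the left-hand side is still nonnegative. Using $1\le\phi'\le2$ together with (16)–(18), we obtain

$$\mathbb E\phi(U(t+1))-\mathbb E\phi(U(t))\ge\frac{\Pr(|\mathbf V(t)|\le2X)}{512\,\Gamma X}-\frac2m+\xi\Big[(m-2\Gamma)\chi-2\Gamma-4\,\mathbb E|\mathbf V(t)|\Big].$$

Average this over $t\le T$ and let $T\to\infty$. By Markov's inequality, the average of the probability has lower limit at least $1/2$. The average of the bracket has lower limit at least $m\chi-4X\ge0$. Hence

$$\liminf_{T\to\infty}\frac{\mathbb E\phi(U(T+1))}T\ge\frac1{1024\,\Gamma X}-\frac2m>0 .$$

But $\phi(U(t))\le4|\mathbf V(t)|$. So $\mathbb E|\mathbf V(t)|$ grows linearly, contradicting $\overline V<\infty$. ∎
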